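# Sharp limits for whole-sample uniform consistency of local likelihood fitting in time series with Weibull-type covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local linear maximum likelihood (LLML) fitting of exponential family time series has been studied uniformly over a bounded set of covariate values. We determine how far the theory extends when the set must contain every observed covariate. The canonical regression function is bounded and Hölder smooth, and the covariate density has regular tails of the type $\exp(-|x|^\gamma)$. For $\gamma\le1$ no estimator is consistent over the whole sample, even with independent data. For $\gamma>1$ and smoothness two, LLML with a slowly decreasing bandwidth is consistent if $\log\beta(k)/(\log k)^{\gamma/(\gamma-1)}\to-\infty$, where $\beta(k)$ are the mixing coefficients. If any finite constant replaces $-\infty$, every estimator can fail. For $\gamma>1$, under polynomial mixing and a condition that excludes clustering of extremes, we find the minimax error with its exact constant for every smoothness index. With a scalar standard normal covariate and an $L$-Lipschitz derivative it is $L(\log\log n)^2/\log n$. Under the same conditions and smoothness two, optimally tuned LLML with the Epanechnikov kernel attains the constant in dimension $d=1$, and in general exceeds it by exactly the factor $(3d+1)/(d+3)$.

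**AMS 2000 subject classifications:** Primary 62G08, 62C20; secondary 62M10.

**Keywords and phrases:** Uniform consistency, Discrete-valued time series, Local linear fitting, β-mixing, Exact minimax constant, Unbounded design.

## 1. INTRODUCTION

Local likelihood is a standard way to smooth binary and count responses (c.f., Tibshirani and Hastie [17]). Peng and Lu [12] study its local linear version for β-mixing time series $(X_t,Y_t)$. Their Theorem 3.3 states that the fitted means converge uniformly over those times $t$ at which $X_t$ lies in a closed set $A$, which their proof takes to be bounded. They then suggest choosing $A$ large enough to contain all the observed covariates, so that all fitted values are accurate together.

When the covariate is unbounded, as in their own simulation, no fixed bounded set does this. The relevant loss becomes
$$\max_{t\le n}|\hat f(X_t)-f(X_t)|,$$
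where $f$ is the regression function on the canonical scale. We ask when this loss can tend to zero, how small it can be made, and how close LLML comes to the optimum.

Existing uniform results do not reach this loss. Hansen [7], Kristensen [9] and Li, Lu and Linton [11] allow expanding sets, but their bounds are divided by the smallest value of the design density on the set. At the most extreme of $n$ independent observations this value is about $1/n$, and the bounds diverge. Duffy [3] covers all but an arbitrarily small fraction of the sample, for integrated regressors.

On the minimax side, the rate on a compact set is due to Stone [16]. Exact sup-norm constants were obtained by Korostelev [8] and Donoho [2], and by Gaïffas [5] for a design density bounded away from zero. Gaïffas [4] and Schmidt-Hieber and Zamolodtchikov [14] allow the density to vanish. They obtain local rates up to constants, for independent data on an interval.

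The closest work on the geometry of the problem concerns the largest nearest-neighbour distance of an independent sample. Penrose [13] determined it for normal samples, and Gupta and Iyer [6] showed that exponential tails are critical for it to vanish. The tail threshold $\gamma=1$ and the first of our two bandwidth thresholds correspond to their findings. To our knowledge, the following three results are new. All concern bounded Hölder functions and the tails specified in assumption B1 below, with $\gamma>1$.

* **A mixing threshold** (Theorem 3.2). For smoothness two, whole-sample consistency is guaranteed when $\beta(k)$ decays faster than $\exp\{-M(\log k)^{\gamma/(\gamma-1)}\}$ for every $M$, and no single $M$ suffices. In particular, every estimator can fail under the dependence assumption A1 of [12], even when the covariate is standard normal.
* **An exact minimax constant** (Theorem 3.3). This holds for every dimension and smoothness, under polynomial mixing and an anti-clustering condition.
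* **The exact efficiency of LLML** (Theorem 3.4). Under the same conditions, with smoothness two and kernel $(1-|u|^2)_+^\kappa$, $\kappa\geq1$, the best deterministic bandwidth tending to zero loses the factor $1+2(d-1)/(d+1+2\kappa)$. Thus for $d\ge2$ the Epanechnikov kernel is the worst of this family.

Section 2 sets out the model and the loss. Section 3 contains the assumptions, theorems and proofs, which do not use the theorems of [12]. Section 4 evaluates the constants in two examples, and Section 5 concludes.

## 2. TIME SERIES LOCAL LIKELIHOOD MODEL

Let $Z_t=(X_t,Y_t)$ be strictly stationary, with $X_t\in\mathbb R^d$ of density $g$. We write $g(A)=\int_Ag$, and $B(x,r)$ for a closed Euclidean ball. The coefficient $\beta(k)$ is the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge k}$ and the product of their laws.

Given $X_t=x$, the response has density
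$$\exp\{yf(x)-\phi(f(x))\}\tag{1}$$
with respect to a fixed measure that is not a point mass. We assume that $\phi$ is finite on $\mathbb R$, as it is for the Bernoulli, binomial and Poisson families. The conditional mean is $\mu_t=\phi'(f(X_t))$.

For $\psi>0$ put $p=\lceil\psi\rceil-1$ and
$$[f]_\psi=\sup_{x\ne x'}\frac{\|D^pf(x)-D^pf(x')\|}{|x-x'|^{\psi-p}},$$
where $\|\cdot\|$ is the operator norm of a multilinear form. For fixed $F,L>0$, let $\mathcal F_\psi=\{f:|f|\le F,\ [f]_\psi\le L\}$.

Fix the law of the covariate process, and a sequence $\bar\beta(k)\downarrow0$ that bounds its mixing coefficients. Let $\mathcal P_\psi$ consist of all stationary laws of $(Z_t)$ with this covariate law, with $f\in\mathcal F_\psi$ and with $\beta(k)\le\bar\beta(k)$. It contains the law $P_f$ under which, given the whole covariate process, the responses are independent with densities (1). Our upper bounds hold uniformly over $\mathcal P_\psi$. Our lower bounds use only the laws $P_f$, and allow the estimator to know the covariate law.

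Let $\hat Q_x$ maximise
$$\sum_{t=1}^nK\Big(\frac{X_t-x}{h}\Big)\{Y_tQ(X_t)-\phi(Q(X_t))\}\tag{2}$$
over polynomials $Q$ of degree at most $p$. For $\psi=2$ we have $p=1$, and $\hat f(x)=\hat Q_x(x)$ is the LLML estimator. If (2) has no unique maximiser, the estimate may be defined by any rule based on the observations in $B(x,h)$.

**Definition 2.1.** *Fix $\alpha\in(0,1/2)$. The whole-sample loss and risk of an estimator $\tilde f$ are*
$$\Delta_n(\tilde f)=\max_{t\le n}|\tilde f(X_t)-f(X_t)|,\qquad R_n(\tilde f)=\inf\Big\{r:\sup_{P\in\mathcal P_\psi}P(\Delta_n(\tilde f)>r)\le\alpha\Big\}.$$
*The minimax risk is $R_n^*=\inf_{\tilde f}R_n(\tilde f)$.*

Thus $R_n^*$ is the smallest fixed half-width of simultaneous $(1-\alpha)$ confidence intervals for $f(X_1),\dots,f(X_n)$. Its asymptotic value will not depend on $\alpha$.

## 3. UNIFORM CONSISTENCY OVER THE WHOLE SAMPLE

### 3.1 Assumptions

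**B1** We have $g=\exp(-V)$ with $V\in C^2(\mathbb R^d)$. There is a function $H$, positive and $C^1$ on $\mathbb R^d\setminus\{0\}$ and positively homogeneous of degree $\gamma>0$, such that as $|x|\to\infty$,
$$\nabla V(x)=\nabla H(x)+o(|x|^{\gamma-1}),\qquad\|D^2V(x)\|=O(|x|^{\gamma-2}).$$

**B2** The kernel is $K(u)=(1-|u|^2)_+^\kappa$ with $\kappa\ge1$. The bandwidth $h=h_n$ is deterministic and tends to zero.

**B3** For some $\nu\in(0,1]$, $\varrho>0$ and $b>1+1/\nu$, we have $\bar\beta(k)=O(k^{-b})$ and
$$\sup_{k\ge1}P\{X_0,X_k\in B(x,\varrho|x|)\}\le Cg(x)^{1+\nu}\quad\text{for all }x.$$

**Remark 3.1.** *B1 requires neither symmetry nor convexity. In B2, $\kappa=1$ is the Epanechnikov kernel. B3 is a local, quantitative form of the condition $D'$ of extreme value theory (c.f., Leadbetter, Lindgren and Rootzén [10]). It is verified for two classes of models in Section 4, and Theorem 3.2(ii) shows that its anti-clustering part cannot simply be dropped.*

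For $\gamma>1$ we use the notation
$$\ell=\log n,\qquad\lambda=\min_{H(x)=1}|\nabla H(x)|,\qquad a_n=\lambda\ell^{1-1/\gamma},\qquad r_n=\frac{\log\ell}{a_n},$$
$$c_\psi=d-1+2\psi\Big(1-\frac1\gamma\Big),\qquad C_\psi=\prod_{i=0}^{p-1}\frac1{\psi-i},\qquad\omega=\frac{d-1}{d+1+2\kappa},\qquad\Lambda=1+2\omega .$$
Euler's identity $x\cdot\nabla H=\gamma H$ shows that $\lambda>0$. The letter $C$ denotes a constant that may change from line to line.

Under B1 we have $V\sim H$ at infinity, and both $|\nabla V|$ and the radial derivative of $V$ are of exact order $|x|^{\gamma-1}$. Integration in polar coordinates, with $V$ as the radial variable, gives
$$P\{V(X_0)>z\}\le Cz^{d/\gamma-1}e^{-z}\quad\text{for large }z.\tag{3}$$
For $\gamma>1$ we also have
$$\|D^2V(x')\|\le C(1+|\nabla V(x)|)\quad\text{whenever }|x-x'|\le2.\tag{4}$$

### 3.2 Theorems

We begin with the population fit. Let $\pi_x$ be the probability measure with density proportional to $K((z-x)/h)g(z)$, and let $\|\cdot\|_x$ be its $L^2$ norm. Let $Q_x$ be the $L^2(\pi_x)$ projection of $f$ on the polynomials of degree at most $p$. In the tails, $\pi_x$ concentrates near one boundary point of the window, so the usual interior bias formula does not apply.

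**Theorem 3.1.** *Suppose B1 with $\gamma>1$ and B2 hold, and let $\psi=2$. For small $h$,*
$$\sup_{f\in\mathcal F_2}\ \sup_{x\in\mathbb R^d}|Q_x(x)-f(x)|\le\tfrac12\Lambda Lh^2+Ch^3 .$$

*Proof.* Put $v(u)=f(x+hu)/(Lh^2)$, whose gradient is 1-Lipschitz. Projection preserves affine functions, so we may assume $v(0)=0$ and $\nabla v(0)=0$. Then $|v|\le1/2$ on the unit ball.

*Step 1: an exactly exponential design.* For a unit vector $\mathbf e$ and $\tau\ge0$, let $\pi^\tau$ have density proportional to $K(u)\exp(\tau s)$, where $s=\mathbf e\cdot u$. Write $u=s\mathbf e+y$ and $y=\sqrt{1-s^2}\,w$. Under $\pi^\tau$ the vector $w$ is independent of $s$, with density proportional to $(1-|w|^2)_+^\kappa$ on $\mathbb R^{d-1}$. Hence $Ew=0$ and $E|w|^2=\omega$. For $d=1$ we take $w=0$.

The coordinates of $y$ are orthogonal to all functions of $s$. The intercept $I(v)$ of the projection of $v$ is therefore the intercept of the least squares line for $\bar v(s)=E(v\mid s)$. With $s'$ an independent copy of $s$, the classical representation of this line as an average of chords reads
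$$I(v)=\frac{E\{(s-s')^2J(s,s')\}}{E(s-s')^2},\qquad J(s,s')=\frac{s'\bar v(s)-s\bar v(s')}{s'-s}.$$

If $ss'\le0$, then $J$ is a convex combination of values of $\bar v$, so $|J|\le1/2$. If $ss'>0$, apply the mean value theorem to $z\mapsto z\bar v(1/z)$, as in Pompeiu's theorem. It gives $J=\bar v(\xi)-\xi\bar v'(\xi)$ for some $|\xi|<1$. Let $u,u'$ be independent draws from $\pi^\tau$ given $s=\xi$. Differentiating $\bar v(\xi)=Ev(\xi\mathbf e+\sqrt{1-\xi^2}\,w)$ gives
$$J=E\{v(u)-u\cdot\nabla v(u')\}+\frac{\xi^2}{1-\xi^2}E\big[y\cdot\{\nabla v(u)-\nabla v(\xi\mathbf e)\}\big].$$
Expand both $v(u)$ and $v(0)=0$ about $u'$. The first integrand is then bounded by $(|u-u'|^2+|u'|^2)/2$. The second is bounded by $|y|^2$. Consequently
$$|J|\le\tfrac12\{3\omega(1-\xi^2)+\xi^2\}+\omega\xi^2=\tfrac12\{3\omega+(1-\omega)\xi^2\}\le\Lambda/2 .$$
Thus $|I(v)|\le\Lambda/2$ for every $\tau$.

For $\tau>0$, the variable $\tau(1-s)$ has density proportional to $z^m(2-z/\tau)^me^{-z}$ on $[0,2\tau]$, where $m=\kappa+(d-1)/2$. It is stochastically smaller than a Gamma$(m+1)$ variable, and converges to one with all moments as $\tau\to\infty$. For the saddle
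$$v_{\mathbf e}(u)=\tfrac12|u|^2-(\mathbf e\cdot u)^2$$
we compute $J=\{\omega+(1+\omega)ss'\}/2$. Hence
$$I(v_{\mathbf e})\to\Lambda/2\quad\text{as }\tau\to\infty.\tag{5}$$

*Step 2: the actual design.* Let $u_*$ minimise $U(u)=V(x+hu)$ on the unit ball. Then $\nabla U(u_*)=-\tau u_*$ for some $\tau\ge0$, and $\tau=0$ unless $|u_*|=1$. Take $\mathbf e=u_*$ if $\tau>0$, and any unit vector otherwise. By (4), $\|D^2U\|\le Ch(h+\tau)$. Since $|u-\mathbf e|^2\le2(1-s)$,
$$|U(u)-U(u_*)-\tau(1-s)|\le Ch\{1+\tau(1-s)\}.$$
Regard $\pi_x$ as a law for $u$. By the gamma domination, $\|d\pi_x/d\pi^\tau-1\|_{L^2(\pi^\tau)}=O(h)$.

The constant $1$, the standardised $s$ and the standardised coordinates of $y$ form an orthonormal basis of the affine functions in $L^2(\pi^\tau)$. By continuity in $\tau$ and the gamma limit, their fourth moments are bounded, and their suprema on the ball are at most $C(1+\tau)$. Let $T$ be the tangent plane of $v$ at $\mathbf e$. Then $|v-T|\le1-s$, so $\|v-T\|_{L^4(\pi^\tau)}\le C/(1+\tau)$.

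By Hölder's inequality, passing from $\pi^\tau$ to $\pi_x$ changes the Gram matrix of this basis by $O(h)$. It changes the inner products with $v-T$ by $O(h/(1+\tau))$. The two projections of $v$ therefore differ by $O(h)$ uniformly on the ball. Together with Step 1, this proves the theorem. □

Let $\Gamma_x$ be the least constant such that $\sup_{B(x,h)}|q|\le\Gamma_x\|q\|_x$ for all polynomials $q$ of degree at most $p$. Step 2 also shows that $\Gamma_x\le C(1+\tau)$ and that, for $\psi=2$,
$$\Gamma_x\|f-Q_x\|_x+\sup_{B(x,h)}|f-Q_x|\le Ch^\psi.\tag{6}$$

Two lemmas take us from the population to the sample. The first is a rare-event approximation of a familiar type (c.f., Arratia, Goldstein and Gordon [1]).

**Lemma 3.1.** *Under B3 there is $\eta\in(0,1)$ with the following property. Suppose $W\subset B(x,\varrho|x|)$ and $\max\{g(x),g(W)\}\le n^{\eta-1}$. Put $\zeta_t=Z_t$ if $X_t\in W$, and $\zeta_t=\partial$, an extra symbol, otherwise. Then the law of $(\zeta_1,\dots,\zeta_n)$ is within $Cn^{-\eta}$ in total variation of the product of its marginals.*

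*Proof.* Let $P_t$ be the law of $(\zeta_1,\dots,\zeta_t)$, and put $P_t'=P_{t-1}\otimes P_1$. These laws agree on the first $t-1$ coordinates. The variation of $P_t-P'_t$ on $\{\zeta_t=\partial\}$ is thus at most its variation on $\{\zeta_t\ne\partial\}$.

On the latter set, replace $\zeta_{t-k+1},\dots,\zeta_{t-1}$ by $\partial$. This changes $P_t$ by at most $Ckg(x)^{1+\nu}$, and $P_t'$ by at most $2kg(W)^2$. The modified measures differ by at most $2\beta(k)$. Summing over $t$, the required distance is at most
$$Cn\{kn^{(\eta-1)(1+\nu)}+k^{-b}\}.$$
Take $k=\lceil n^\vartheta\rceil$ with $1/b<\vartheta<\nu$, and then take $\eta$ small. □

Define $k_n=\min\{k\geq1:\bar\beta(k)\le n^{-2}\}$ and $M_x=nh^d\max_{B(x,h)}g$.

**Lemma 3.2.** *Suppose B1 with $\gamma>1$ and B2 hold. Let either $\psi=2$ and $h\ge1/a_n$, or $\psi>0$ and $h=1/a_n$. Put $w_n=\ell^{C_1}k_n^{1/2}$ with $C_1$ a large constant. Under B3 one may instead take $w_n=\ell^\epsilon$ for any $\epsilon>0$. Let*
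$$\varepsilon_x=(a_nh)^{d+\kappa+2}w_nM_x^{-1/2},$$
*and let $\delta_n\to0$. Then the following holds with probability tending to one, uniformly over $\mathcal P_\psi$. For all $x$ with $\varepsilon_x\le\delta_n$, the criterion (2) has a unique maximiser, and*
$$\sup_{B(x,h)}|\hat Q_x-Q_x|\le C\varepsilon_x+o(h^\psi),$$
*where the last term is deterministic and uniform.*

*Proof.* The points in question have $M_x\ge1$. Hence $|x|\le C\ell^{1/\gamma}$, and $|\nabla V|\le Ca_n$ on $B(x,2)$. In both cases $\Gamma_x\le Ca_nh$ and (6) holds. In the second case this is because $g$ varies by a bounded factor over the window, where $f$ is within $O(h^\psi)$ of its Taylor polynomial.

*Step 1: deviations.* Put $u=(X_t-x)/h$, and consider the functions
$$\xi(Z_t)=K(u)q_1(u)q_2(u)\quad\text{and}\quad\xi(Z_t)=K(u)q_1(u)\{Y_t-\phi'(q_2(u))\}.$$
Here $q_1,q_2$ have degree at most $p$ and are bounded by $F+1$ on the unit ball. Let $A=d+\kappa+2+\psi$. We claim that with probability tending to one, for all such $\xi$ and all $x$ with $M_x\geq1$,
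$$\Big|\sum_{t\le n}\{\xi(Z_t)-E\xi(Z_t)\}\Big|\le C(w_nM_x^{1/2}+\ell^{-A}M_x).\tag{7}$$

The conditional exponential moments of $Y_t$ are uniformly bounded. We may therefore replace $Y_t$ by $Y_t1\{|Y_t|\le\ell^2\}$. With probability tending to one this changes no observation, and it changes each expectation by $O(n^{-2})$.

Take a net of mesh $\ell^{-A-3}$ in $x$ and in the coefficients of $q_1,q_2$. It has $\ell^{O(1)}$ points. Between a point and its nearest net point, $M_x$ changes by a bounded factor. The function $\xi$ changes by at most $C\ell^{-A}1\{X_t\in W_x\}$, where $W_x=B(x,h+\ell^{-A-3})$ is centred at the net point. Since $ng(W_x)\le CM_x$, it suffices to prove (7) on the net, with these indicators added to the list of functions.

By the covariance inequality $|\mathrm{cov}(\xi(Z_0),\xi(Z_k))|\le4\|\xi\|_\infty^2\beta(k)$, each sum has variance at most
$$C\ell^4\{k_nM_x+n^2\bar\beta(k_n)\}\le C\ell^4k_nM_x.$$
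Chebyshev's inequality and a union bound give (7) for the first choice of $w_n$.

Now assume B3. If $M_x\le n^{\eta/2}$, then Lemma 3.1 applies to $W_x$, so we may treat the summands as independent. They satisfy $nE|\xi|^j\le C^jj!\,M_x$ for $j\geq2$. By Bernstein's inequality, a deviation of $\ell^\epsilon M_x^{1/2}$ has probability at most $2\exp(-\ell^\epsilon/C)+Cn^{-\eta}$.

If $M_x>n^{\eta/2}$, put $\bar g=\max_{B(x,h)}g$. The covariance at lag $k\geq1$ is at most $C\ell^4\min(k^{-b},\bar g^{1+\nu})$. This follows from B3 if $\varrho|x|\ge2$, and otherwise from the fact that $\bar g$ is bounded below. As $(1+\nu)(1-1/b)>1$, the variance of the sum is at most $C\ell^4n\bar g\le C\ell^{4+d}M_x$. A deviation of $\ell^{-A}M_x$ thus has probability at most $\ell^{O(1)}n^{-\eta/2}$. A union bound completes the proof of (7).

*Step 2: concavity.* Put $N_x=nEK((X_0-x)/h)$. Within distance $1/a_n$ of a maximiser of $g$ over the window, there is a ball of radius $1/(4a_n)$ that lies at least $1/(4a_n)$ inside the window. Integration over this ball gives
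$$N_x\ge C^{-1}(a_nh)^{-d-\kappa}M_x.$$
Therefore $\Gamma_x^2/N_x$ times the right side of (7) is at most $C\varepsilon_x+o(h^\psi)$.

Let $\|q\|_x=1$, and let $S(z)$ be the value of (2) at $Q_x+zq$, divided by $N_x$. By (7), $N_x^{-1}\sum_tK((X_t-x)/h)q(X_t)^2=1+o(1)$. For $0\le z\le1/\Gamma_x$ the polynomial $Q_x+zq$ is bounded by $F+2$ on the window. Hence $S''(z)\le-1/C$ on this range.

By (6) and the equicontinuity of $\mathcal F_\psi$, we have
$$\phi'(f)-\phi'(Q_x)=\{\phi''(f(x))+o(1)\}(f-Q_x)$$
uniformly on the window. As $f-Q_x$ is orthogonal to $q$, it follows that $|ES'(0)|=o(\|f-Q_x\|_x)$. Now (6) and (7) give
$$|S'(0)|\le\Gamma_x^{-1}\{C\varepsilon_x+o(h^\psi)\}.$$
Let $z_0$ be a sufficiently large constant multiple of this bound. Then $z_0\le1/\Gamma_x$ for large $n$, and $S(z_0)<S(0)$ for every $q$. By strict concavity there is a unique maximiser, and $\|\hat Q_x-Q_x\|_x\le z_0$. Multiplication by $\Gamma_x$ finishes the proof. □

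By (3), with probability tending to one the whole sample lies in
$$S_n=\{x:ng(x)\ge\ell^{1-d/\gamma}/\log\ell\}.$$
Put $x^{[r]}=x-r\nabla V(x)/|\nabla V(x)|$, with $x^{[r]}=x$ at critical points. For $\gamma>1$ and any sequence $r\to0$,
$$a_n^{-d}\,ng(x^{[r]})\ge\ell^{1-d-o(1)}\exp\{(1-o(1))a_nr\}\quad\text{uniformly on }S_n.\tag{8}$$
To see this, suppose first that $V(x)\le\ell-\sqrt{\ell a_n}$. Then $ng(x^{[r]})\ge\exp(\sqrt{\ell a_n}-Ca_n)$, which is more than enough. Otherwise $H(x)\sim\ell$, so $|\nabla V(x)|\ge(1-o(1))a_n$. By (4), the shift then lowers $V$ by at least $(1-o(1))a_nr$, which gives (8).

Now combine Theorem 3.1, Lemma 3.2 and (8) with $r=h$. For $\psi=2$ and $\liminf h/r_n>0$ we obtain, with probability tending to one uniformly over $\mathcal P_2$,
$$\Delta_n(\hat f)\le(1+o(1))\tfrac12\Lambda Lh^2+w_n\ell^{(d-1)/2}\exp\{-(\tfrac12-o(1))a_nh\},\tag{9}$$
provided that the last term tends to zero.

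For lower bounds we use Le Cam's two-point method (c.f., Tsybakov [18]), conditionally on the covariates $X$. Suppose $|f_\pm|\le F$ and $|f_+(X_t)-f_-(X_t)|\ge2\delta$. If a statistic $T$ uses only the responses with indices in $\mathcal I$, then
$$\frac12\sum_\pm P_{f_\pm}\{|T-f_\pm(X_t)|\ge\delta\mid X\}\ge\frac12-C\Big\{\sum_{i\in\mathcal I}(f_+-f_-)^2(X_i)\Big\}^{1/2}.\tag{10}$$
Indeed, $\phi''$ is bounded on $[-F,F]$, so the Kullback–Leibler divergence is at most a constant times the sum in braces. Pinsker's inequality then gives (10).

**Theorem 3.2.** *Suppose B1 holds. For $\gamma>1$ put $\gamma'=\gamma/(\gamma-1)$.*

*(i) Let $\gamma>1$ and $\log\bar\beta(k)/(\log k)^{\gamma'}\to-\infty$. Then there are bandwidths $h\to0$ with $a_nh/\log(k_n\ell)\to\infty$. For any of these, under B2, LLML satisfies $\Delta_n(\hat f)\to0$ in probability uniformly over $\mathcal P_2$.*

*(ii) Let $\gamma>1$ and $M>0$. There is a stationary covariate process with marginal density $g$, with joint densities of each order bounded uniformly over distinct times, and with*
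$$\beta(k)=O(\exp\{-M(\log k)^{\gamma'}\}),$$
*for which the following holds. For every $\psi>0$ and every sequence of estimators $\tilde f$, there is a fixed infinitely differentiable $f\in\mathcal F_\psi$ such that $\Delta_n(\tilde f)$ does not tend to zero in $P_f$-probability.*

*(iii) If $\gamma\le1$, the same impossibility holds for independent covariates with density $g$.*

*Proof.* In (i), the hypothesis gives $\log k_n=o(\ell^{1/\gamma'})=o(a_n)$, so such bandwidths exist. The conclusion follows from (9).

For (ii) and (iii), fix $\sigma\in(0,1]$. For $j\ge j_0$, with $j_0$ large, take points with $|x_j|=2^j$ and put
$$D_j=B(x_j,\sigma),\qquad A_j=B(x_j,2\sigma)\setminus D_j,\qquad n_j=\lceil1/g(D_j)\rceil .$$
Let $E_j$ be the event that exactly one of $X_1,\dots,X_{n_j}$ lies in $D_j$ and none lies in $A_j$.

It suffices to show that $\liminf P(E_j)>0$. To see why, let $\chi$ be smooth, equal to $1$ on $B(0,\sigma)$ and supported in $B(0,2\sigma)$. Take $f=\delta\sum_j\pm\chi(\cdot-x_j)$ with independent uniform signs. For small $\delta$ all these functions belong to $\mathcal F_\psi$. By (10), the average over signs of $P_f(\Delta_{n_j}\ge\delta)$ is at least $P(E_j)/4$. By the reverse Fatou lemma, some choice of signs has $\limsup_jP_f(\Delta_{n_j}\ge\delta)>0$.

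If $\gamma\le1$, then $\nabla V$ is bounded, so $g(A_j)\le Cg(D_j)$. Under independence this gives $\liminf P(E_j)>0$, which proves (iii).

For (ii), we arrange that the annuli are visited only in long and rare runs. There are constants $C_2,C_3$, independent of $\sigma$, such that $V$ oscillates by at most $O_j=C_2\sigma|x_j|^{\gamma-1}$ on $B(x_j,2\sigma)$, and $g(A_j)\le\exp(-|x_j|^\gamma/C_3)$. We may assume $\sum_jg(A_j)\le1/4$. Put
$$m_j=\lceil e^{2O_j}\rceil,\qquad q_j=\frac{g(A_j)}{1-\sum_{i>j}g(A_i)},$$
and define $\vartheta_j$ by $1-(1-\vartheta_j)^{m_j}=q_j$. Then $q_j\le2g(A_j)$ and $\vartheta_j\le4g(A_j)/m_j$.

Let $\xi_{j,i}$, $i\in\mathbb Z$, be independent Bernoulli$(\vartheta_j)$ variables. Call $j$ active at time $t$ if $\xi_{j,i}=1$ for some $t-m_j<i\le t$. Let $J_t$ be the largest active index, or $0$ if there is none. A telescoping product gives
$$P(J_t=j)=q_j\prod_{i>j}(1-q_i)=g(A_j).$$
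Let $A_0$ be the complement of the union of the annuli. Given $(J_t)$, draw the $X_t$ independently from $g$ conditioned on $A_{J_t}$. The resulting process is stationary with marginal density $g$.

*Joint densities.* Consider an $s$-fold joint density at a point whose coordinates lie in $A_{j_1},\dots,A_{j_s}$, and let $j=\max_ij_i$. If $j=0$ the density is at most $(\sup g/g(A_0))^s$. Otherwise it is at most $g(A_j)(Ce^{O_j})^s$, which is bounded in $j$.

*Mixing.* Recompute $(J_t)_{t\ge k}$ after setting $\xi_{j,i}=0$ for all $i\le0$. The result is independent of the past. It differs from the original only if some $j$ with $m_j>k$ is active at time $0$. The conditionally independent draws add no dependence, so
$$\beta(k)\le2\sum_{j:m_j>k}q_j\le C\exp\Big\{-\frac1{C_3}\Big(\frac{\log k}{2C_2\sigma}\Big)^{\gamma'}\Big\}.$$
A small $\sigma$ gives the required $M$.

*The events $E_j$.* Since $n_jg(A_j)\le Ce^{O_j}$, the probability of visiting $A_j$ by time $n_j$ is at most $(n_j+m_j)\vartheta_j\to0$. Given $(J_t)$, the number of visits to $D_j$ is binomial, with success probability $g(D_j)/g(A_0)$. By the ergodic theorem the number of trials is $n_j\{g(A_0)+o_p(1)\}$. The number of visits is therefore asymptotically Poisson with mean $1$, and $P(E_j)\to e^{-1}$. □

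The processes in (ii) and (iii) have all moments and bounded joint densities, and they mix faster than any polynomial. They thus satisfy assumption A1 of [12].

To obtain exact constants, we need to localise extremal functions at almost no cost in the Hölder seminorm.

**Lemma 3.3.** *Let $G$ be positively homogeneous of degree $\psi$ with $[G]_\psi\le1$. For each $\epsilon>0$ there is a compactly supported $\tilde G$ with $\tilde G=G$ on $B(0,2)$, $|\tilde G|\le|G|$ and $[\tilde G]_\psi\le1+\epsilon$.*

*Proof.* Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $0<\delta\le1$ put $\chi(z)=\chi_0(\delta\log|z|)$ and $\tilde G=\chi G$. Then $\|D^k\chi(z)\|\le C\delta|z|^{-k}$ for $1\le k\le p+1$.

Write $\varsigma=\psi-p$. Leibniz's rule gives $D^p\tilde G=\chi D^pG+E$, where $\|E(z)\|\le C\delta|z|^\varsigma$ and $\|DE(z)\|\le C\delta|z|^{\varsigma-1}$. Let $0<|z'|\le|z|$. Use the first bound if $|z-z'|\ge|z|/2$ and the second otherwise. This gives $\|E(z)-E(z')\|\le C\delta|z-z'|^\varsigma$. Also
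$$|\chi(z)-\chi(z')|\,\|D^pG(z')\|\le C\delta|z'|^\varsigma\log\Big(1+\frac{|z-z'|}{|z'|}\Big)\le C\delta|z-z'|^\varsigma .$$
Hence $[\tilde G]_\psi\le1+C\delta$, and we take $\delta$ small. □

**Theorem 3.3.** *Suppose B1 with $\gamma>1$ and B3 hold. For every $\psi>0$,*
$$R_n^*\sim LC_\psi(c_\psi r_n)^\psi=LC_\psi\left[\frac{\{d-1+2\psi(1-1/\gamma)\}\log\log n}{\lambda(\log n)^{1-1/\gamma}}\right]^\psi .$$

*Proof. Upper bound.* We fit where the data are denser, and then extrapolate. Take $h=1/a_n$, $r=(c_\psi+\epsilon)r_n$, any kernel in B2, and
$$\tilde f(x)=\hat Q_{x^{[r]}}(x).$$
By (8), $M_{x^{[r]}}\ge a_n^{2\psi}\ell^{\epsilon-o(1)}$ for $x\in S_n$. Apply Lemma 3.2 with $w_n=\ell^{\epsilon/4}$, together with (6). They show that $\hat Q_{x^{[r]}}-T=O(h^\psi)$ on $B(x^{[r]},h)$, where $T$ is the Taylor polynomial of $f$ of degree $p$ at $x^{[r]}$.

This difference is a polynomial of degree at most $p<\psi$, and $r/h\to\infty$. Its value at $x$ is therefore $O((r/h)^ph^\psi)=o(r^\psi)$. The integral form of Taylor's remainder gives $|f(x)-T(x)|\le LC_\psi r^\psi$. Hence $R_n^*\le(1+o(1))LC_\psi r^\psi$, and $\epsilon>0$ is arbitrary.

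*Lower bound, Step 1: an observation with few neighbours.* Fix $c,\epsilon>0$, and let $x_*$ attain the minimum that defines $\lambda$. Choose $\ell^{d-1-o(1)}$ unit vectors within $1/\log\ell$ of $x_*/|x_*|$, at mutual distances at least $(\log\ell)^2/\ell$. For $d=1$ there is just one. On the corresponding rays, choose points $x_j$ with
$$ng(x_j)=\ell^{1-d/\gamma+\epsilon}.$$
Then $x_j=\ell^{1/\gamma}(x_*+o(1))$ and $|\nabla V(x_j)|\sim a_n$, uniformly in $j$. The mutual distances are at least $C^{-1}r_n\log\ell$.

Put $\mathbf e_j=\nabla V(x_j)/|\nabla V(x_j)|$ and, for an arbitrary fixed $C_4\geq c$,
$$D_j=B(x_j,1/a_n),\qquad U_j=\{z\in B(x_j,C_4r_n):\mathbf e_j\cdot(z-x_j)\ge-cr_n\}.$$
By (4), $V$ is affine up to $o(1)$ on each $B(x_j,C_4r_n)$. Hence
$$n\sum_jg(D_j)=\ell^{\epsilon-o(1)},\qquad ng(U_j)\le\ell^{c-d+1+\epsilon+o(1)} .$$

Lemma 3.1 applies to $W=\bigcup_jU_j$, so we may treat the observations in $W$ as coming from an independent sample. With probability tending to one there is a first time $t_*\le n$ at which some $D_j$, say $D_{j_*}$, is visited. Given $t_*$ and $X_{t_*}$, the other covariates of an independent sample have densities at most $2g$. Markov's inequality yields
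$$\#\{i\le n:i\ne t_*,\ X_i\in U_{j_*}\}=o_p(\ell^{c-d+1+2\epsilon}).\tag{11}$$

*Step 2: the alternatives.* Suppose $c+2\epsilon<c_\psi$, and put $r=cr_n$. The function $G_j(z)=C_\psi(\mathbf e_j\cdot z)_+^\psi$ has $[G_j]_\psi=1$. Apply Lemma 3.3, with the same cut-off for all $j$, and define
$$f_j(z)=\frac{Lr^\psi}{1+\epsilon}\,\tilde G_j\Big(\frac{z-x_j}{r}+\mathbf e_j\Big).$$
For $C_4$ large, $f_j$ vanishes outside $U_j$. On $D_j$ it is at least $\delta=(1+\epsilon)^{-1}(1-o(1))LC_\psi r^\psi$.

We have $\|D^pf_j\|=O(r_n^{\psi-p})$, while the distances between the supports are of larger order than $r_n$. So for any fixed $|\theta_0|<F$, all the functions $\theta_0+\sum_j\pm f_j$ belong to $\mathcal F_\psi$ for large $n$. Since $r_n^{2\psi}=\ell^{d-1-c_\psi+o(1)}$, (11) gives
$$\sum_{i\le n}f_{j_*}(X_i)^2=o_p(1).$$

Take independent uniform signs. Condition on the covariates and on all signs other than that of $j_*$, and apply (10) at $t_*$. For every estimator, the average of $P_f(\Delta_n\ge\delta)$ is at least $1/2-o(1)>\alpha$. Thus $R_n^*\ge\delta$ for large $n$. Finally let $\epsilon\downarrow0$ and $c\uparrow c_\psi$. □

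The estimator in this proof uses $g$. We now return to LLML and examine all bandwidth sequences allowed by B2. Note that $c_2=d+3-4/\gamma$ and $R_n^*\sim Lc_2^2r_n^2/2$ for $\psi=2$.

**Theorem 3.4.** *Suppose B1 with $\gamma>1$, B2 and B3 hold, and let $\psi=2$.*

*(i) If $\limsup h/r_n<d-1$, then $\liminf R_n(\hat f)>0$.*

*(ii) If $h/r_n\to c\in(d-1,c_2)$, then $R_n(\hat f)=(\log n)^{-(c-d+1)/2+o(1)}$.*

*(iii) If $\liminf h/r_n>c_2$, then $R_n(\hat f)\sim\Lambda Lh^2/2$.*

*(iv) For every bandwidth sequence in B2,*
$$\liminf_{n\to\infty}\frac{R_n(\hat f)}{R_n^*}\ge\Lambda=1+\frac{2(d-1)}{d+1+2\kappa}.$$
*The ratio tends to $\Lambda$ for some sequence $h\sim c_2r_n$.*

*Proof.* The upper bounds in (ii) and (iii) follow from (9) with $w_n=\ell^\epsilon$, because $r_n^2=\ell^{-(c_2-d+1)/2+o(1)}$.

*The noise bound.* Suppose $\limsup h/r_n<c'$, and use Step 1 of the preceding lower bound with $c'$ in place of $c$. The window $B(X_{t_*},h)$ lies in $U_{j_*}$, and $\hat f(X_{t_*})$ uses only the responses in this window. Apply (10) and (11) to the constant functions $f_\pm=\pm\delta$.

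If $c'+2\epsilon<d-1$, then with probability tending to one the window contains a single observation. A small fixed $\delta$ then proves (i). In general we may take $\delta=\ell^{-(c'-d+1)_+/2-2\epsilon}$. This shows that
$$\limsup h/r_n\le c\quad\Longrightarrow\quad R_n(\hat f)\ge\ell^{-(c-d+1)_+/2-o(1)},\tag{12}$$
which completes (ii).

*The bias bound.* Suppose $\liminf h/r_n>0$. Choose $x_0$ with $V(x_0)=\ell/2$, and put $\mathbf e=-\nabla V(x_0)/|\nabla V(x_0)|$. Apply Lemma 3.3 to the saddle $v_{\mathbf e}$. For $|\theta_0|<F$ and a small fixed $\sigma$, the function
$$f(z)=\theta_0+\frac{L\sigma^2}{1+\epsilon}\,\tilde v_{\mathbf e}\Big(\frac{z-x_0}\sigma\Big)$$
belongs to $\mathcal F_2$. On $B(x_0,2\sigma)$ it equals $\theta_0+L(1+\epsilon)^{-1}v_{\mathbf e}(z-x_0)$.

For $x\in B(x_0,h)$ we have $M_x\ge n^{1/2-o(1)}$. By Lemma 3.2, with probability tending to one, $\hat f(x)=Q_x(x)+o(h^2)$ for all these $x$. On the same event the ball contains an observed covariate, because the maximiser at $x_0$ is unique.

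By (4), $\nabla V=\nabla V(x_0)+O(a_nh)$ on $B(x_0,2h)$, and $|\nabla V(x_0)|$ is of exact order $a_n$. In Step 2 of the proof of Theorem 3.1 we therefore have $\tau\to\infty$, with tilting direction $\mathbf e'=\mathbf e+O(h)$. The gradient of $v_{\mathbf e}-v_{\mathbf e'}$ is $O(h)$-Lipschitz, so this difference contributes $O(h)$ to the intercept. By (5),
$$Q_x(x)-f(x)=\frac{Lh^2}{1+\epsilon}\{\Lambda/2+o(1)\}$$
uniformly on $B(x_0,h)$. As $\epsilon$ is arbitrary,
$$R_n(\hat f)\ge(1-o(1))\Lambda Lh^2/2.\tag{13}$$
This completes (iii).

For (iv), pass to a subsequence along which $h/r_n\to c\in[0,\infty]$. If $c<c_2$, then (12) shows that the ratio diverges. If $c\ge c_2$, then (13) bounds it below by $\Lambda-o(1)$. Attainment follows from (iii) with $h=(c_2+\epsilon)r_n$, by a diagonal choice of $\epsilon\downarrow0$. □

**Remark 3.2.** *Theorems 3.2–3.4 also hold for the loss $\max_{t\le n}|\tilde\mu_t-\mu_t|$ on the mean scale used in Theorem 3.3 of [12]. The equivalents in Theorems 3.3 and 3.4(iii) are then multiplied by $\max_{|\theta|\le F}\phi''(\theta)$. This factor is $1/4$ for binary responses and $e^F$ for Poisson responses. The upper bounds follow from the mean value theorem. For the lower bounds, (10) applies equally to the target $\phi'(f(X_t))$. In both sharp constructions, $f=\theta_0+o(1)$ at the relevant observation, where $\theta_0\in(-F,F)$ is arbitrary.*

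## 4. EXAMPLES

We verify the assumptions and evaluate the constants for two classes of covariate processes. Throughout this section $\psi=2$.

### 4.1 The simulation model of Peng and Lu

Let $X_t=m(X_{t-1})+\epsilon_t$ be scalar, with $m$ bounded and $\epsilon_t$ independent standard normal. The chain satisfies Doeblin's condition, so its stationary version is geometrically β-mixing. Its density is a mixture of normal densities, and
$$V'(x)=x-E\{m(X_0)\mid X_1=x\},\qquad V''(x)=1-\mathrm{var}\{m(X_0)\mid X_1=x\}.$$
Hence B1 holds with $H(x)=x^2/2$, $\gamma=2$ and $\lambda=\sqrt2$.

Given the past, the probability of landing in $B(x,|x|/20)$ is at most $C\exp(-0.4x^2)$. Two visits at given times thus have probability at most $C\exp(-0.8x^2)\le Cg(x)^{3/2}$. So B3 holds for a geometric $\bar\beta$.

The simulation in [12] has $m(x)=\cos2x$ and, after re-indexing, $Y_t=1\{X_{t+1}>0\}$. Its log odds are $f(x)=\mathrm{logit}\,\Phi(\cos2x)$, where $\Phi$ is the normal distribution function. The model belongs to $\mathcal P_2$ for suitable $F$, $L$ and $\bar\beta$. For this class,
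$$R_n^*\sim L\,\frac{(\log\log n)^2}{\log n}.$$
LLML with the Epanechnikov kernel attains this value for some $h\sim\sqrt2\log\log n/\sqrt{\log n}$. By contrast, (12) shows that every bandwidth of order $n^{-a}$, $a>0$, has risk at least $(\log n)^{-o(1)}$.

### 4.2 Gaussian covariates

Let $(X_t)$ be a centred, stationary and geometrically β-mixing Gaussian process with nonsingular covariance $\Sigma$. Lag vectors of a stable Gaussian autoregression are an example. B1 holds with $H(x)=x^T\Sigma^{-1}x/2$ and $\lambda^2=2/\sigma_{\max}^2$, where $\sigma^2_{\max}$ is the largest eigenvalue of $\Sigma$.

For B3, note that $\mathrm{var}(X_0-X_k)$ is nonsingular for each $k\geq1$. Otherwise some linear combination of the coordinates would be periodic, which contradicts mixing. This matrix also tends to $2\Sigma$. Hence, for some $\delta\in(0,1)$ and all $k\ge1$,
$$\mathrm{var}\{(X_0+X_k)/2\}=\Sigma-\tfrac14\mathrm{var}(X_0-X_k)\preceq(1-\delta)\Sigma.$$
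If $X_0,X_k\in B(x,\varrho|x|)$, their average $z$ satisfies $x^T\Sigma^{-1}z\ge2(1-C\varrho)H(x)$. For small $\varrho$, the normal tail bound shows that this has probability at most $\exp\{-(1-C\varrho)^2H(x)/(1-\delta)\}$. So B3 holds for a geometric $\bar\beta$, and
$$R_n^*\sim\frac{L\sigma_{\max}^2(d+1)^2}{4}\,\frac{(\log\log n)^2}{\log n}.$$

The two bandwidth thresholds are $(d-1)r_n$ and $(d+1)r_n$, with $r_n=\sigma_{\max}\log\log n/\sqrt{2\log n}$. For independent standard normal data and $d\ge2$, the first is the leading term of the largest nearest-neighbour distance in [13]. Optimally tuned Epanechnikov LLML exceeds $R_n^*$ by the factor $(3d+1)/(d+3)$. This is $7/5$ for $d=2$ and increases to $3$ with the dimension.

## 5. CONCLUSION

For bounded Hölder regression functions and covariates with the tails in B1, we have determined how far uniform consistency extends from a bounded set to the whole sample. For smoothness two it can be guaranteed precisely when the tails are lighter than exponential and the mixing is fast enough, in the sense of Theorem 3.2. Under B3 the best possible error is logarithmic, and its constant is the error of a Taylor extrapolation over the distance $c_\psi r_n$. For smoothness two, optimally tuned LLML attains this constant in one dimension. In higher dimensions it comes arbitrarily close as the kernel exponent $\kappa$ increases.

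These statements are asymptotic in $\log\log n$, and we make no claim about their numerical accuracy at moderate sample sizes. We have not treated data-driven bandwidths, such as those chosen by likelihood cross-validation in [12], a criterion known to be sensitive to extreme observations in density estimation (c.f., Schuster and Gregory [15]). The exact minimax constant when extremes cluster also remains open.
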